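\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Gopt}{\Gamma_{\mathrm{opt}}}
\newcommand{\Gadd}{\Gamma_{\mathrm{add}}}
\newcommand{\GDD}{\Gamma_{\mathrm{DD}}}
\newcommand{\GC}{\Gamma_{\mathrm{C}}}

\title{Optimal design-based sensitivity analysis\\ for nested instrumental variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Switchers are the individuals who comply with the stronger of two nested instrumental variables (IVs) but not with the weaker one. Chen, Li, Harhay and Zhang (2025) gave a test for their sample average treatment effect when the IV is randomized within each site, while selection into sites may be biased by a factor $\Gamma$. We construct a test that attains the largest design sensitivity possible in this model, for every data distribution with finite fourth moments. A simpler, additive version stays valid at $\Gamma$ when individuals rather than pairs select their sites, in which case the earlier test needs $\Gamma^2$. For independent participants, the optimum is at most the fourth power of the design sensitivity of the additive test, and the exponent four is sharp. As both IVs weaken, the design sensitivity of the earlier test tends to one. Ours stays above an explicit constant larger than one, and under overlap and density conditions this constant is the limit of the optimum. With normal outcomes, an effect of one standard deviation and compliance rates of 1\% and 4\%, the design sensitivity rises from $1.04$ to more than $2$.
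\end{abstract}

\section{Introduction}

\subsection{Design-based sensitivity analysis with instrumental variables}

An instrumental variable (IV) encourages people to take a treatment and affects their outcomes in no other way. A randomized binary IV identifies the average effect among compliers (Angrist et al., 1996), and inference can rest on the randomization alone (Imbens and Rosenbaum, 2005; Baiocchi et al., 2010). When randomization is in doubt, a sensitivity analysis allows the odds of assignment to be distorted by a factor of at most $\Gamma$ (Rosenbaum, 2002). Fogarty (2020) and Fogarty et al.\ (2021) developed such analyses for average effects and effect ratios in matched pairs with heterogeneous effects.

Methods of sensitivity analysis are compared through their \emph{design sensitivity}, the value of $\Gamma$ up to which the power tends to one in large samples (Rosenbaum, 2004). Small and Rosenbaum (2008) showed that a weak IV has design sensitivity close to one, so that more data cannot protect it from small biases.

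\subsection{Nested IVs and biased site selection}

Wang et al.\ (2024) call two IVs nested if every complier under the weaker one also complies under the stronger one. Two sites of a trial with different consent procedures provide an example. The effect among switchers, who comply only under the stronger IV, is then identified.

Chen et al.\ (2025) developed design-based inference for this effect in a pair-of-pairs design. In their partly biased randomization scheme, the IV is randomized within each site but site selection is not. Their Theorem 5 gives a valid test under this scheme by applying the statistic of Fogarty (2020) to a difference in differences. Its allowance for bias grows with the outcome variation of all participants. Yet a participant who responds to neither IV causes no bias at either site. This suggests that much better tests exist, and raises the question of how good a test can be.

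\subsection{An optimal analysis under partly biased randomization}

We answer this question in three steps. First, we construct a valid test whose design sensitivity is the largest possible (Theorems \ref{thm:valid} and \ref{thm:opt}). Second, we show that an additive version of it is valid under a weaker assumption on site selection, and we find the sharp exponent that bounds its loss. Third, we compute the optimum as both IVs weaken (Theorem \ref{thm:weak}). The limit exceeds one, whereas the design sensitivity of the earlier test tends to one. A weak IV that is randomized within sites therefore need not be sensitive to biased site selection.

Several ingredients are borrowed. Transformed outcomes reveal the outcome distributions of compliers (Imbens and Rubin, 1997; Abadie, 2002). Linear programming gives sharp IV bounds (Balke and Pearl, 1997), and dual feasible points give valid inference (Ji et al., 2023). Our thresholds parallel the quantile balancing of Dorn and Guo (2023). The Gaussian comparison behind our critical value is due to Fogarty (2026).

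Related superpopulation work studies sensitivity when a trial is generalized to a new population (Nie et al., 2021; Asiaee et al., 2026), also under noncompliance (Chen and Huang, 2025). Olivas-Martinez and Tchetgen Tchetgen (2026) combine a valid IV with a bound on confounding of the treatment. These papers do not treat switchers or a matched finite population.

Section \ref{sec:design} describes the design, and Section \ref{sec:notation} the estimand and the earlier test. Section \ref{sec:inference} contains the main results, Section \ref{sec:numerical} a numerical comparison and Section \ref{sec:discussion} a discussion. Proofs are in Supplemental Material A.

\section{Study design}\label{sec:design}

\subsection{Pair-of-pairs design}

There are $I$ strata. Stratum $i$ contains participants $ijk$, where $j=1,2$ indexes a pair and $k=1,2$ a member of the pair. Each of the four doses $z\in\{1_a,0_a,1_b,0_b\}$ goes to exactly one participant in the stratum. Site $a$ offers the weaker IV and site $b$ the stronger one, and $g(z)$ denotes the site of dose $z$. Assignments are independent across strata, and their probabilities may depend on the potential outcomes. Fix $\Gamma\ge1$ and write $\underline p=1/(1+\Gamma)$ and $\overline p=\Gamma/(1+\Gamma)$.

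\begin{definition}[Partly biased randomization; Chen et al., 2025]
Under $\mathcal M_\Gamma$, pair $1$ goes to site $a$ and pair $2$ to site $b$ with probability $\pi_i\in[\underline p,\overline p]$. Otherwise the sites are reversed. Independent fair coins then allocate the two doses within each pair.
\end{definition}

\subsection{Site selection by individuals}

Pairs are usually formed by the analyst after enrollment, so their members need not choose a site together. The next scheme allows all $24$ allocations of the doses.

\begin{definition}[Individual site selection]
Under $\mathcal M_\Gamma^+$, each participant has a number $p_{ijk}\in[\underline p,\overline p]$. The participant receives each of $1_b$ and $0_b$ with probability $p_{ijk}/2$, and each of $1_a$ and $0_a$ with probability $(1-p_{ijk})/2$.
\end{definition}

Clearly $\mathcal M_\Gamma\subset\mathcal M_\Gamma^+$. We also consider the usual Rosenbaum model for site selection, denoted by $\mathcal R_\Gamma$. In it, participants have weights $\omega_{ijk}\in[1,\Gamma]$, and two of the four go to site $b$ with probability proportional to the product of their weights. Fair coins allocate the doses within each site.

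\section{Notation and causal estimand}\label{sec:notation}

\subsection{Potential outcomes and principal strata}

We keep the assumptions of Chen et al.\ (2025). There is no interference. A participant takes treatment $d_z\in\{0,1\}$ under dose $z$, and has outcome $r_d$ under treatment $d$ whatever the dose. Monotonicity means that $d_{1_g}\ge d_{0_g}$ at both sites. Nesting means that $d_{1_a}>d_{0_a}$ implies $d_{1_b}>d_{0_b}$.

Seven compliance patterns remain. Always-compliers (ACO) comply at both sites. Switchers (SW) comply at site $b$, and are never-takers (SW-N) or always-takers (SW-A) at site $a$. We call these three patterns \emph{responsive}. The other four are never-takers at both sites (ANT), always-takers at both sites (AAT), and the mixed patterns NT-AT and AT-NT, with site $a$ listed first.

Fix a hypothesized effect $\lambda_0$ and put $y_1=r_1-\lambda_0$ and $y_0=r_0$. A \emph{profile} $u$ consists of a pattern and the values $(y_0,y_1)$. We set $y_1=0$ for ANT and $y_0=0$ for AAT, since these values play no role. Under dose $z$ we observe $o_z(u)=(d_z,y_{d_z})$.

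Let $U_i=(U_{i,z})_z$ list the profiles in stratum $i$ by the dose received. The data from the stratum are
\[
O_i=o(U_i)=\big(o_z(U_{i,z})\big)_z=(D_{i,z},Y_{i,z})_z .
\]
We write $o\mu$ for the image of a measure $\mu$ under $o$, and likewise for other maps.

\subsection{Switcher sample average treatment effect}

The estimand $\lambda$ is the average of $r_1-r_0$ over the switchers among the $4I$ participants. With $\tau(u)=\one\{u\text{ is SW}\}(y_1-y_0)$, we test
\[
H_0:\ \sum_{ijk}\tau(u_{ijk})\le0 .
\]
This says that $\lambda\le\lambda_0$ or that there are no switchers. Fix $\alpha\in(0,1/2)$. A test, possibly randomized, is \emph{asymptotically valid} under a scheme if its rejection probability has limit superior at most $\alpha$ along every sequence of finite populations and assignment distributions that satisfies the scheme, $H_0$ and the fourth-moment bound in Condition \ref{con:moment}. The infimum of the values $\lambda_0$ that such a test retains is a lower confidence limit for $\lambda$.

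\subsection{The earlier test}

Define
\[
f(x)=\min(x,\Gamma x),\qquad
\hat\tau_i=(Y_{i,1_b}-Y_{i,0_b})-(Y_{i,1_a}-Y_{i,0_a}).
\]
The function $f$ is a positive multiple of $x-|x|(\Gamma-1)/(\Gamma+1)$. Theorem 5 of Chen et al.\ (2025) rejects when the studentized mean of the $f(\hat\tau_i)$ exceeds the normal $1-\alpha$ quantile. We call this the difference-in-differences (DD) test. Its validity depends on pairs moving together.

\begin{proposition}\label{prop:square}
We have $\mathcal R_\Gamma\subset\mathcal M_\Gamma^+$. If $1\le\Gamma'<\Gamma^2$, there are populations with binary outcomes and $\lambda=\lambda_0$, assigned according to $\mathcal R_\Gamma$, in which the DD test run at $\Gamma'$ rejects with probability tending to one.
\end{proposition}

Conditioning on which participants share a site turns $\mathcal R_\Gamma$ into a case of $\mathcal M_{\Gamma^2}$, so the square is the exact price. The same square appears in the sensitivity analysis of Keele et al.\ (2019).

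\section{Design-based inference for the switcher effect}\label{sec:inference}

\subsection{Valid scores}

A \emph{score} is a real function $\Psi$ of the data from one stratum that is Lipschitz in the outcomes. It is \emph{valid} under a scheme if, for some $\eta\ge0$,
\begin{equation}\label{eq:valid}
\E\,\Psi(O_i)\le\eta\sum_{jk}\tau(u_{ijk})
\end{equation}
for any four profiles and any assignment distribution in the scheme. Under $H_0$, the sum of a valid score over the strata has nonpositive mean.

Put $h(x)=\max(\Gamma x,x/\Gamma)$. Checking the two signs of $x$ gives
\begin{equation}\label{eq:basic}
pf(x)\le\overline p\,x,\qquad px\le(1-p)h(x)\qquad\text{for }p\in[\underline p,\overline p].
\end{equation}
The first inequality, used with $p=\pi_i$ and $p=1-\pi_i$, shows that $f(\hat\tau)$ is valid under $\mathcal M_\Gamma$ with $\eta=\overline p/2$. We use two further families.

\paragraph{Additive scores.} These have the form $\Psi(o)=\sum_z\psi_z(o_z)$, where for some $\eta\ge0$
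\begin{equation}\label{eq:add}
p\sum_{z:\,g(z)=b}\psi_z(o_z(u))+(1-p)\sum_{z:\,g(z)=a}\psi_z(o_z(u))\le\eta\,\tau(u)
\end{equation}
for every profile $u$ and both $p\in\{\underline p,\overline p\}$. By linearity, \eqref{eq:add} holds for all $p$ in between. Summing over the four participants shows that $\Psi$ is valid under $\mathcal M_\Gamma^+$. Let $\mathcal A_\Gamma$ consist of the additive scores for which each $\psi_z(d,\cdot)$ is $1$-Lipschitz and $|\psi_z(d,0)|\le1$. Every additive score has a positive multiple in $\mathcal A_\Gamma$.

The following additive scores use the randomization within sites to remove the unresponsive participants.

\begin{proposition}\label{prop:score}
Let $q_0,q_1$ be Lipschitz functions with $q_1(y_1)+q_0(y_0)\le f(y_1-y_0)$ for all $y_0,y_1$. Put
\[
\phi_b(d,y)=d\,q_1(y)-(1-d)\,q_0(y),\qquad
\phi_a(d,y)=d\,h(q_1(y))-(1-d)\,h(q_0(y)).
\]
Then
\begin{equation}\label{eq:explicit}
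\Psi(o)=\{\phi_b(o_{1_b})-\phi_b(o_{0_b})\}-\{\phi_a(o_{1_a})-\phi_a(o_{0_a})\}
\end{equation}
satisfies \eqref{eq:add} with $\eta=\overline p$. Unresponsive participants contribute zero to its mean.
\end{proposition}

Since $f(x)+f(x')\le f(x+x')$, for any real $c$ and $t$ one may take
\begin{equation}\label{eq:q}
q_1^{c,t}(y)=f(y-c)+t,\qquad q_0^{c,t}(y)=f(c-y)-t .
\end{equation}

\paragraph{Joint scores.} Let $\mathcal Y_n$ be the multiples of $1/n$ in $[-n,n]$. To obtain $[y]_n$, clip $y$ to $[-n,n]$ and round the result at random, without bias, to an adjacent point of $\mathcal Y_n$. To obtain $[o]_n$, do this independently for the four outcomes $y^{(z)}$ in $o$.

A \emph{table of order $n$} is a pair $(F,\eta)$ with $\eta\ge0$, where $F$ is a function on $(\{0,1\}\times\mathcal Y_n)^4$ that satisfies \eqref{eq:valid} under $\mathcal M_\Gamma$ for all profiles with outcomes in $\mathcal Y_n$. Only $\pi_i\in\{\underline p,\overline p\}$ need be checked, so this is a finite system of linear inequalities. The extension of the table is
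\begin{equation}\label{eq:ext}
\Psi(o)=\E\,F([o]_n)-2(1+\Gamma)\,\eta\sum_z\big(|y^{(z)}|-n\big)^+ .
\end{equation}
It is valid under $\mathcal M_\Gamma$ by Lemma \ref{lem:ext}. Let $\mathcal J_n$ consist of the extensions with $|F|\le1$ and $\eta\le1$, and put
\[
\mathcal B_\Gamma=\mathcal A_\Gamma\cup\{f(\hat\tau)\}\cup\bigcup_{n\ge1}2^{-n}\mathcal J_n .
\]

\subsection{Inference under biased site selection}

For a fixed nonempty class $\mathcal S\subset\mathcal B_\Gamma$, define
\[
T=\sup_{\Psi\in\mathcal S}\frac1{\sqrt I}\sum_{i=1}^I\Psi(O_i),\qquad
T^*=\sup_{\Psi\in\mathcal S}\frac1{\sqrt I}\sum_{i=1}^I\xi_i\{\Psi(O_i)-\overline\Psi\}.
\]
Here $\overline\Psi$ is the sample mean and the $\xi_i$ are independent standard normal variables. Let $\hat c$ be the $1-\alpha$ quantile of $T^*$ given the data. The test based on $\mathcal S$ rejects when $T>\hat c+\zeta$, where $\zeta>0$ is fixed and arbitrarily small. As in Andrews and Shi (2013), this constant makes a lower bound on the variance unnecessary. The \emph{additive test} uses $\mathcal S=\mathcal A_\Gamma$ and the \emph{full test} uses $\mathcal S=\mathcal B_\Gamma$.

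\begin{theorem}[Validity]\label{thm:valid}
The test based on $\mathcal S$ is asymptotically valid under $\mathcal M_\Gamma$. If $\mathcal S\subset\mathcal A_\Gamma$, it is asymptotically valid under $\mathcal M_\Gamma^+$.
\end{theorem}

The theorem requires no sample splitting and no lower bound on the compliance rates.

\begin{remark}[Computation]
For the additive test, $T$ and each draw of $T^*$ are values of linear programs with $O(I)$ variables and constraints. For a fixed pattern and $p$, inequality \eqref{eq:add} says that a function of $y_1$ plus a function of $y_0$ is nonpositive. Equivalently, the first is at most some constant and the second is at most its negative. These constraints are preserved when all the $\psi_z(d,\cdot)$ are interpolated linearly through zero and the observed outcomes. Beyond the extreme knots, one uses as slopes the limits of $\psi_z(d,y)/y$ along a common sequence $y\to\pm\infty$. Each $\mathcal J_n$ also gives a finite linear program, but a much larger one.
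\end{remark}

\subsection{The optimal design sensitivity}

To study power, let $O_1,\dots,O_I$ be independent draws from a law $P$ with finite fourth moments and marginals $P_z$. If $\E_P\hat\tau>0$, the DD test has design sensitivity
\[
\GDD(P)=\E_P\hat\tau^+/\E_P\hat\tau^-,
\]
which is the value of $\Gamma$ at which $\E_Pf(\hat\tau)$ changes sign.

Let $\sigma$ exchange the two sites in a list of four profiles: it swaps coordinate $1_a$ with $1_b$, and $0_a$ with $0_b$. A \emph{joint explanation} of $P$ at $\Gamma$ is a probability law $\mu$ on such lists that is invariant under swapping the two coordinates of either site and satisfies
\[
\mu\le\Gamma\,\sigma\mu,\qquad o\mu=P,\qquad \int\sum_z\tau(u_z)\,d\mu\le0 .
\]
A \emph{marginal explanation} is a pair $(\nu_a,\nu_b)$ of probability laws on profiles with
\[
\nu_a/\Gamma\le\nu_b\le\Gamma\nu_a,\qquad o_z\nu_{g(z)}=P_z\ \text{ for all }z,\qquad\int\tau\,d(\nu_a+\nu_b)\le0 .
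\]
Let $\Gopt(P)$ and $\Gadd(P)$ be the infima of the $\Gamma\ge1$ at which a joint and a marginal explanation exist, respectively.

\begin{theorem}[Optimality]\label{thm:opt}
Let $P$ have finite fourth moments.
\begin{enumerate}
\item[(a)] If $\Gamma<\Gopt(P)$, the power of the full test tends to one. If $\Gamma>\Gopt(P)$, no test that is asymptotically valid under $\mathcal M_\Gamma$ has power tending to one.
\item[(b)] If $\Gamma<\Gadd(P)$, the power of the additive test tends to one. If $\Gamma>\Gadd(P)$, its power has limit superior at most $\alpha$.
\item[(c)] We always have $\Gadd(P)\le\Gopt(P)$. If $P$ is the product of its four marginals, then
\[
\Gopt(P)\le\Gadd(P)^4 .
\]
No smaller exponent is valid, even when the profiles are independent, identically distributed and assigned without bias.
\end{enumerate}
\end{theorem}

\begin{remark}
The rejections of the DD test can be kept outright. Under $H_0$, the statistic $T$ is bounded above in probability. Consider the rule that rejects when the DD test rejects or when $T>\log I$, with $\mathcal S=\mathcal B_\Gamma$. Under Condition \ref{con:moment} it is valid whenever the DD test is, and its power tends to one for every $\Gamma<\Gopt(P)$.
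\end{remark}

\subsection{Weak instruments}

Suppose now that there is an effect and no bias. Let the profiles be drawn independently from
\[
\nu_\iota=(1-\iota)N+\iota K,\qquad 0<\iota<1,
\]
and put $P_\iota=o(\nu_\iota^{\otimes4})$. Here $N$ is a law on unresponsive profiles and $K$ is a law on responsive profiles. Both have finite fourth moments, and $\bar\tau=\int\tau\,dK>0$. The compliance rates are $\iota_b=\iota$ and $\iota_a=\iota K(\mathrm{ACO})$, so both IVs weaken as $\iota\to0$.

A superscript $d$ denotes the law of $y_d$, and a pattern in the subscript denotes restriction to that pattern. Define
\[
a_d=\frac{dK^d_{\mathrm{ACO}}}{dK^d},\qquad \underline w_d=(1-\Gamma a_d)^+,\qquad \overline w_d=1-a_d/\Gamma .
\]
Under bias $\Gamma$, the last two functions bound the fraction of switchers among the compliers at site $b$ with a given value of $y_d$. With the functions in \eqref{eq:q}, put
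\begin{equation}\label{eq:H}
H(\Gamma)=\sup_{c,t}\sum_{d=0}^1\int\min\big(\underline w_d\,q_d^{c,t},\ \overline w_d\,q_d^{c,t}\big)\,dK^d,
\qquad \GC=\sup\{\Gamma\ge1:H(\Gamma)>0\}.
\end{equation}
The number $\GC$ depends on neither $\iota$ nor $N$.

\begin{theorem}[Weak instruments]\label{thm:weak}
\leavevmode
\begin{enumerate}
\item[(a)] For every $\iota$ and $N$, we have $\Gopt(P_\iota)\ge\Gadd(P_\iota)\ge\GC>1$. If $\Gamma<\GC$ and $I\iota_I^2\to\infty$, the powers of the additive and full tests under $P_{\iota_I}$ tend to one.
\item[(b)] Assume the overlap Condition \ref{con:overlap}, with constant $B$, and let $H(\Gamma)<0$. Then $\Gopt(P_\iota)\le\Gamma$ whenever
\begin{equation}\label{eq:small}
\frac{2B\Gamma\iota}{1-\iota}\le\frac{\Gamma-1}{\Gamma+1}
\quad\text{and}\quad
(1-\iota)^3\Big(1+\frac1\Gamma\Big)H(\Gamma)+2\{1-(1-\iota)^3\}\bar\tau\le0 .
\end{equation}
If in addition $K^0$ and $K^1$ have positive densities on $\mathbb R$, then $\Gopt(P_\iota)$ and $\Gadd(P_\iota)$ both tend to $\GC$ as $\iota\to0$.
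\item[(c)] If $N^0_{\mathrm{ANT}}$ has at least two support points, then $\GDD(P_\iota)=1+O(\iota)$.
\end{enumerate}
\end{theorem}

In particular, no bound like that in Theorem \ref{thm:opt}(c) holds for the DD test, whatever the exponent. The constant $\GC$ has a closed form in a natural special case.

\begin{corollary}\label{cor:closed}
Suppose that each of $y_0$ and $y_1$ has the same law among always-compliers as among switchers. Let
\[
\delta=\int(y_1-y_0)\,dK,\qquad V=\min_c\int(|y_1-c|+|y_0-c|)\,dK .
\]
Then, reading the left side as one if $\GC=\infty$,
\[
\frac{\GC-1}{\GC+1}=\frac{\iota_b-\iota_a}{\iota_b+\iota_a}\cdot\frac\delta V,
\qquad\text{whereas}\qquad
\frac{\GDD-1}{\GDD+1}=(\iota_b-\iota_a)\,\frac{\delta}{\E|\hat\tau|}.
\]
\end{corollary}

Thus $\GC$ depends on the compliance rates only through their ratio, while $\GDD$ is governed by their difference.

\begin{remark}[Randomization within sites is essential]
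Suppose that $K^0\le BN^0_{\mathrm{ANT}}$ and $K^1\le BN^1_{\mathrm{AAT}}$. At each dose $z$, replace every responsive profile by the ANT or AAT profile that gives the same observation. The resulting law lies between $(1-\iota)N$ and $(1-\iota+B\iota)N$. The product of these four laws reproduces $P_\iota$ without switchers, and permuting the doses changes its density by a factor $1+O(\iota)$. If assignment within sites could also be biased, the proof of Theorem \ref{thm:opt}(a) would therefore limit every valid test to design sensitivity $1+O(\iota)$.
\end{remark}

\begin{remark}[Always-compliers]
Replace SW by ACO in $\tau$, and $\hat\tau$ by $Y_{1_a}-Y_{0_a}$. Theorems \ref{thm:valid} and \ref{thm:opt}, apart from the sharpness of the exponent, then hold with the same proofs. This gives the corresponding improvement of Theorem 4 of Chen et al.\ (2025).
\end{remark}

\section{Numerical comparison}\label{sec:numerical}

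Table \ref{tab} evaluates the formulas in Corollary \ref{cor:closed} for $\lambda_0=0$. Noncompliance is one-sided, and outcomes are independent of the compliance pattern.

In the first setting, $r_0$ is standard normal and $r_1=r_0+1$. With $Z$ standard normal and $s=\iota_a+\iota_b-2\iota_a\iota_b$,
\[
V=\E|1+2Z|\approx1.791,\qquad \E|\hat\tau|=sV+(1-s)\sqrt{8/\pi}.
\]
In the second setting, the outcome is binary with risks $\epsilon v_1>\epsilon v_0>0$ under treatment and control, and $\epsilon\to0$. Then
\[
V=\epsilon(v_0+v_1),\qquad \E|\hat\tau|=\epsilon\{4v_0+(\iota_a+\iota_b)(v_1-v_0)\}+O(\epsilon^2).
\]
The leading term of $\E|\hat\tau|-(\iota_a+\iota_b)V$ is $2\epsilon v_0(2-\iota_a-\iota_b)>0$. Hence $\GC>\GDD$ for sufficiently rare outcomes, at any compliance rates.

\begin{table}[ht]
\centering
\caption{Design sensitivity $\GDD$ of the earlier test and the lower bound $\GC$ for the additive test. The first row uses the compliance rates in the screening trial analyzed by Chen et al.\ (2025).}\label{tab}
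\begin{tabular}{cccccc}
\toprule
&&\multicolumn{2}{c}{Normal}&\multicolumn{2}{c}{Rare binary, $v_1=3v_0$}\\
$\iota_a$&$\iota_b$&$\GDD$&$\GC$&$\GDD$&$\GC$\\
\midrule
0.522&0.789&1.375&1.257&1.175&1.227\\
0.20&0.80&2.063&2.007&1.500&1.857\\
0.10&0.40&1.435&2.007&1.273&1.857\\
0.05&0.20&1.201&2.007&1.143&1.857\\
0.01&0.04&1.038&2.007&1.030&1.857\\
\bottomrule
\end{tabular}
\end{table}

With normal outcomes and strong IVs, the bound $\GC$ can fall below $\GDD$. The full test contains both kinds of score, so its design sensitivity is at least the larger of the two.

\section{Summary and discussion}\label{sec:discussion}

Randomization within sites cancels the expected contribution of participants who respond to neither IV. Applying the allowance for bias to each outcome before taking differences preserves this cancellation. It yields a design sensitivity that does not decay as the IVs weaken together, and it protects against site selection by individuals. Adding the joint scores attains the optimum for the partly biased scheme.

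Design sensitivity is a large-sample criterion. Maximizing over many scores raises the critical value, and we have not compared powers in small samples. A small class $\mathcal S$ built from \eqref{eq:explicit} and \eqref{eq:q} may be preferable there. We assume bounded average fourth moments, which is somewhat more than Chen et al.\ (2025) require, but we need none of their variance conditions. For strong IVs, the optimum is characterized and attained, but we have no closed form for it.

\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Abadie, A. (2002). Bootstrap tests for distributional treatment effects in instrumental variable models. \emph{J. Amer. Statist. Assoc.} 97, 284--292.
\item Andrews, D. W. K. and Shi, X. (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81, 609--666.
\item Angrist, J. D., Imbens, G. W. and Rubin, D. B. (1996). Identification of causal effects using instrumental variables. \emph{J. Amer. Statist. Assoc.} 91, 444--455.
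\item Asiaee, A., Pal, S., Beck, C. and Huling, J. D. (2026). Sharp bounds for treatment effect generalization under outcome distribution shift. arXiv:2602.09595.
\item Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{J. Amer. Statist. Assoc.} 105, 1285--1296.
\item Balke, A. and Pearl, J. (1997). Bounds on treatment effects from studies with imperfect compliance. \emph{J. Amer. Statist. Assoc.} 92, 1171--1176.
\item Chen, Z. and Huang, M. (2025). Generalizing causal effects with noncompliance: application to deep canvassing experiments. Preprint.
\item Chen, Z., Li, X., Harhay, M. O. and Zhang, B. (2025). Design-based nested instrumental variable analysis. arXiv:2511.21992.
\item Dorn, J. and Guo, K. (2023). Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. \emph{J. Amer. Statist. Assoc.} 118, 2645--2657.
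\item Ehrhard, A. (1983). Sym\'etrisation dans l'espace de Gauss. \emph{Math. Scand.} 53, 281--301.
\item Fogarty, C. B. (2020). Studentized sensitivity analysis for the sample average treatment effect in paired observational studies. \emph{J. Amer. Statist. Assoc.} 115, 1518--1530.
\item Fogarty, C. B. (2026). Gaussian comparison above the median. arXiv:2607.06874.
\item Fogarty, C. B., Lee, K., Kelz, R. R. and Keele, L. J. (2021). Biased encouragements and heterogeneous effects in an instrumental variable study of emergency general surgical outcomes. \emph{J. Amer. Statist. Assoc.} 116, 1625--1636.
\item Imbens, G. W. and Rosenbaum, P. R. (2005). Robust, accurate confidence intervals with a weak instrument: quarter of birth and education. \emph{J. R. Stat. Soc. A} 168, 109--126.
\item Imbens, G. W. and Rubin, D. B. (1997). Estimating outcome distributions for compliers in instrumental variables models. \emph{Rev. Econ. Stud.} 64, 555--574.
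\item Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
\item Keele, L. J., Small, D. S., Hsu, J. Y. and Fogarty, C. B. (2019). Patterns of effects and sensitivity analysis for differences-in-differences. arXiv:1901.01869.
\item Nie, X., Imbens, G. and Wager, S. (2021). Covariate balancing sensitivity analysis for extrapolating randomized trials across locations. Preprint.
\item Olivas-Martinez, A. and Tchetgen Tchetgen, E. (2026). Sharp instrumental variable bounds under the marginal sensitivity model. arXiv:2610.22513.
\item Rosenbaum, P. R. (2002). \emph{Observational Studies}, 2nd ed. Springer.
\item Rosenbaum, P. R. (2004). Design sensitivity in observational studies. \emph{Biometrika} 91, 153--164.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Small, D. S. and Rosenbaum, P. R. (2008). War and wages: the strength of instrumental variables and their sensitivity to unobserved biases. \emph{J. Amer. Statist. Assoc.} 103, 924--933.
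\item Wang, R., Zhao, Y.-Q., Dukes, O. and Zhang, B. (2024). Nested instrumental variables analysis: switcher average treatment effect, identification, efficient estimation and generalizability. arXiv:2405.07102.
\end{list}}

\section*{Supplemental Material A: Proofs}

\subsection*{A.1 Regularity conditions and lemmas}

\begin{condition}\label{con:moment}
For some $M<\infty$ and all $I$, we have $I^{-1}\sum_{ijk}(y_{0,ijk}^4+y_{1,ijk}^4)\le M$.
\end{condition}

\begin{condition}\label{con:overlap}
For some $B<\infty$, we have $K^0\le BN^0_{\mathrm{ANT}}$ and $K^1_{\textup{SW-A}}\le BN^1_{\mathrm{AAT}}$.
\end{condition}

Condition \ref{con:overlap} is used only in Theorem \ref{thm:weak}(b). Its second part is vacuous under one-sided noncompliance. The first lemma is due to Fogarty (2026); we include a short proof.

\begin{lemma}\label{lem:gauss}
Let $X,X'$ be independent centered Gaussian vectors in $\mathbb R^m$, and let $C$ be closed and convex. If $\Pr(X+X'\in C)>1/2$, then $\Pr(X\in C)\ge\Pr(X+X'\in C)$.
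\end{lemma}

\begin{proof}
Suppose first that $X$ is nondegenerate and $C\ne\mathbb R^m$. Let $\Phi$ be the standard normal distribution function. The inequality of Ehrhard (1983), applied to translates of $C$, says that the finite function $\ell(x)=\Phi^{-1}\{\Pr(X+x\in C)\}$ is concave. Hence $\ell(x)\le\ell(0)+v^\top x$ for some $v$, and
\[
\Pr(X+X'\in C)\le\E\,\Phi\{\ell(0)+v^\top X'\}=\Phi\Big(\ell(0)\big/\sqrt{1+\operatorname{Var}(v^\top X')}\Big).
\]
This forces $\ell(0)>0$, so the right side is at most $\Phi\{\ell(0)\}=\Pr(X\in C)$.

In general, add independent $N(0,s^2\mathrm{Id})$ noise to $X$ and replace $C$ by its closed $\epsilon$-neighborhood. Let $s\to0$, using the portmanteau theorem, and then let $\epsilon\to0$.
\end{proof}

In the next two lemmas, $O_1,\dots,O_I$ are independent, and their laws may depend on $I$. Their average law $\overline P$ satisfies $\overline PY_z^4\le M$ for every $z$. Put
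\[
\G_I\Psi=I^{-1/2}\sum_i\{\Psi(O_i)-\E\Psi(O_i)\},\qquad
\G_I^*\Psi=I^{-1/2}\sum_i\xi_i\{\Psi(O_i)-\overline\Psi\}.
\]

\begin{lemma}\label{lem:approx}
For each $\epsilon>0$ there are a finite vector $\varphi$ of scores and a bounded family of vectors $v_\Psi$, not depending on $I$, such that
\[
\E\sup_{\Psi\in\mathcal B_\Gamma}\big|\G(\Psi-v_\Psi^\top\varphi)\big|\le\epsilon\qquad\text{for }\G\in\{\G_I,\G_I^*\}.
\]
In particular, $\E\sup_{\Psi\in\mathcal B_\Gamma}|\G\Psi|$ is bounded in $I$.
\end{lemma}

\begin{proof}
Both maps are linear and satisfy $\E(\G F)^2\le\overline PF^2$ for any function $F$.

A member of $\mathcal A_\Gamma$ is a sum of eight terms $\one\{D_z=d\}\psi(Y_z)$. For integers $L$ and $n$, let $\tilde\psi$ interpolate $\psi$ linearly at the multiples of $1/n$ in $[-L,L]$, and let it be constant beyond each end. It is a combination of finitely many fixed Lipschitz functions, with coefficients bounded by $1+L$.

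The error $e=\psi-\tilde\psi$ is $2$-Lipschitz and vanishes at the knots. On a cell $J=(t_0,t_1]$,
\[
e(y)\one\{y\in J\}=\int_Je'(t)\one\{t<y\le t_1\}\,dt .
\]
The cell therefore contributes at most
\[
2\int_J\E\big|\G\one\{D_z=d,\ t<Y_z\le t_1\}\big|\,dt\le\frac2n\,\overline P(Y_z\in J)^{1/2}
\]
to the expected supremum. By the Cauchy--Schwarz inequality, the $2Ln$ cells contribute at most $2(2L/n)^{1/2}$ in total. In the same way, each tail contributes at most $\int_L^\infty\overline P(|Y_z|>t)^{1/2}dt\le M^{1/2}/L$. Choose $L$ large and then $n$ large.

A member of $\mathcal J_n$ is a combination, with coefficients in $[-1,1]$, of $O(n^8)$ fixed functions bounded by one and one function bounded by $2(1+\Gamma)\sum_z|Y_z|$. The classes $2^{-n}\mathcal J_n$ with $n>n_0$ thus contribute $O(\sum_{n>n_0}2^{-n}n^8)$, and for large $n_0$ we approximate them by zero. Finally, include in $\varphi$ the score $f(\hat\tau)$ and the functions that span $\mathcal J_1,\dots,\mathcal J_{n_0}$.
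\end{proof}

\begin{lemma}\label{lem:test}
(i) If $\sum_i\E\Psi(O_i)\le0$ for all $\Psi\in\mathcal S$ and all $I$, the rejection probability has limit superior at most $\alpha$. (ii) If $I^{-1/2}\sum_i\E\Psi(O_i)\to\infty$ for some $\Psi\in\mathcal S$, it tends to one.
\end{lemma}

\begin{proof}
Part (ii) holds because $\hat c$ and $\G_I\Psi$ are bounded in probability by Lemma \ref{lem:approx}.

For (i), take $\gamma>0$ with $\alpha+2\gamma<1/2$, and apply Lemma \ref{lem:approx} with $\epsilon=\gamma^2\zeta/4$. The function $\Xi(x)=\sup_{\Psi\in\mathcal S}v_\Psi^\top x$ is convex and Lipschitz. Put $m_i=\E\varphi(O_i)$. It suffices to consider subsequences along which
\[
I^{-1}\sum_i\operatorname{Var}\varphi(O_i)\to\Sigma,\qquad I^{-1}\sum_i(m_i-\overline m)(m_i-\overline m)^\top\to\Sigma'.
\]
Let $X\sim N(0,\Sigma)$ and $X'\sim N(0,\Sigma')$ be independent. The fourth-moment bound and Lyapunov's theorem give $\G_I\varphi\to X$ in law. By Chebyshev's inequality, the sample covariance of the $\varphi(O_i)$ tends to $\Sigma+\Sigma'$ in probability. The conditional law of $\G_I^*\varphi$ therefore tends in probability to the law of $X+X'$.

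Let $c_0$ be the smallest $1-\alpha-2\gamma$ quantile of $\Xi(X+X')$, and write $\Pr^*$ for probability given the data. By the portmanteau theorem, with probability tending to one,
\[
\Pr{}^*\{\Xi(\G_I^*\varphi)\le c_0-\zeta/4\}<1-\alpha-\gamma .
\]
Two uses of Markov's inequality show that $\Pr^*\{|T^*-\Xi(\G_I^*\varphi)|>\zeta/4\}\le\gamma$ with probability at least $1-\gamma$. On that event,
\[
\Pr{}^*\{\Xi(\G_I^*\varphi)\le\hat c+\zeta/4\}\ge1-\alpha-\gamma .
\]
Hence $\hat c>c_0-\zeta/2$ with probability at least $1-\gamma-o(1)$.

By hypothesis $T\le\sup_{\mathcal S}\G_I\Psi$, and this is at most $\Xi(\G_I\varphi)+\zeta/4$ with probability at least $1-\gamma^2$. The limit superior of the rejection probability is thus at most
\[
\gamma+\gamma^2+\Pr\{\Xi(X)\ge c_0+\zeta/4\}\le\alpha+3\gamma+\gamma^2,
\]
by Lemma \ref{lem:gauss} with $C=\{\Xi\le c_0\}$. Let $\gamma\to0$.
\end{proof}

\begin{lemma}\label{lem:ext}
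The extension \eqref{eq:ext} of a table is valid under $\mathcal M_\Gamma$. Similarly, suppose that functions $F_z$ on $\{0,1\}\times\mathcal Y_n$ and $\eta\ge0$ satisfy \eqref{eq:add} for profiles with outcomes in $\mathcal Y_n$. Then the functions
\[
\psi_z(d,y)=\E F_z(d,[y]_n)-(1+\Gamma)\eta(|y|-n)^+
\]
satisfy \eqref{eq:add} for all profiles.
\end{lemma}

\begin{proof}
Round all potential outcomes independently of each other and of the assignment. Apply the inequality on the grid and average over the rounding. Each switcher then contributes at most
\[
\eta\{y_1-y_0+(|y_1|-n)^++(|y_0|-n)^+\}
\]
to the right side, and other participants contribute zero. A switcher receives each of $1_b$ and $0_b$ with probability at least $1/\{2(1+\Gamma)\}$, and then shows $y_1$ and $y_0$ respectively. The expected penalty in \eqref{eq:ext} therefore covers the last two terms. In the additive case, $p\ge1/(1+\Gamma)$ gives the same conclusion.
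\end{proof}

The marginals of a joint explanation at $1_a$ and $1_b$ form a marginal explanation. Also, each outcome of a profile is either zero by convention or shown under some dose. Since $\nu_a+\nu_b\le(1+\Gamma)\nu_g$ at both sites, the first two requirements on a marginal explanation imply
\begin{equation}\label{eq:moment}
\int(y_0^4+y_1^4)\,d(\nu_a+\nu_b)\le(1+\Gamma)\sum_z\E_PY_z^4 .
\end{equation}

\begin{lemma}\label{lem:dual}
(i) If $\E_P\Psi\le0$ for all $\Psi\in\bigcup_n\mathcal J_n$, then $P$ has a joint explanation at $\Gamma$. (ii) We have $\E_P\Psi\le0$ for all $\Psi\in\mathcal A_\Gamma$ if and only if $P$ has a marginal explanation at $\Gamma$.
\end{lemma}

\begin{proof}
Let $P^{(n)}$ be the law of $[O]_n$, and let $b_n=2(1+\Gamma)\sum_z\E_P(|Y_z|-n)^+$. Then $b_n\to0$, and $P^{(n)}\to P$ weakly with bounded fourth moments.

(i) For each choice of four grid profiles and $\pi_i\in\{\underline p,\overline p\}$, form the vector consisting of the law of $O_i$ and the number $\sum_{jk}\tau(u_{ijk})$. Together with $(0,1)$, these finitely many vectors generate a cone.

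Suppose that $(P^{(n)},b_n)$ lies outside the cone. Farkas' lemma gives a linear functional $(F,-\eta)$ that is nonpositive on the generators and positive at this point. Then $(F,\eta)$ is a table whose extension has positive mean under $P$. After scaling, this contradicts the hypothesis.

So the point lies in the cone. The corresponding nonnegative combination $\mu_n$ of the laws of $U_i$ satisfies $o\mu_n=P^{(n)}$ and $\int\sum_z\tau(u_z)\,d\mu_n\le b_n$. It inherits the invariance within sites and the bound $\mu_n\le\Gamma\sigma\mu_n$. By \eqref{eq:moment}, these probability laws have bounded fourth moments, so a subsequence converges weakly. The invariance and the bound pass to the limit. So do the other two requirements, because $o$ and $\tau$ are continuous and $\tau$ grows linearly.

(ii) Given a marginal explanation, take $p=d\nu_b/d(\nu_a+\nu_b)$ in \eqref{eq:add} and integrate against $\nu_a+\nu_b$. This gives $\E_P\Psi\le0$.

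Conversely, use the generators $(0,1)$ and $\big((p_z\delta_{o_z(u)})_z,\tau(u)\big)$, where $\delta_x$ is the point mass at $x$. Here $u$ is a grid profile, $p\in\{\underline p,\overline p\}$, and $p_z$ equals $p$ at site $b$ and $1-p$ at site $a$. By Farkas' lemma and Lemma \ref{lem:ext}, their cone contains $\big((P_z^{(n)})_z,b_n/2\big)$. Let $m_{u,p}$ be the coefficients, and put
\[
\nu_{b,n}=\sum m_{u,p}\,p\,\delta_u,\qquad \nu_{a,n}=\sum m_{u,p}(1-p)\,\delta_u .
\]
A weak limit, taken as in (i), is a marginal explanation.
\end{proof}

\subsection*{A.2 Proofs of Propositions \ref{prop:square} and \ref{prop:score}}

\begin{proof}[Proof of Proposition \ref{prop:square}]
Number the four weights $\omega_1,\dots,\omega_4$. The odds that participant $1$ goes to site $b$ are
\[
\frac{\omega_1(\omega_2+\omega_3+\omega_4)}{\omega_2\omega_3+\omega_3\omega_4+\omega_4\omega_2}.
\]
The denominator lies between $1$ and $\Gamma$ times $\omega_2+\omega_3+\omega_4$. The odds therefore lie in $[1/\Gamma,\Gamma]$, which proves the inclusion.

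Let $\lambda_0=0$. Fill half of the strata with switchers who have $r_0=r_1=0$, so that $\lambda=0$. Each remaining stratum has four always-compliers. Two have $(r_0,r_1)=(0,1)$ and weight $\Gamma$, and two have $(1,0)$ and weight $1$. In such a stratum $\hat\tau_i$ equals $2$, $0$ and $-2$ with probabilities proportional to $\Gamma^2$, $4\Gamma$ and $1$. Hence
\[
\E\min(\hat\tau_i,\Gamma'\hat\tau_i)=\frac{2(\Gamma^2-\Gamma')}{\Gamma^2+4\Gamma+1}>0 .
\]
The terms are bounded and independent, so the studentized mean tends to infinity in probability.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
A participant who does not comply at a site gives the same observation under both of its doses. The left side of \eqref{eq:add} is therefore zero for an unresponsive profile. For an always-complier it is
\[
\sum_d\{p\,q_d(y_d)-(1-p)h(q_d(y_d))\}\le0,
\]
by \eqref{eq:basic}. For a switcher it is $p\{q_1(y_1)+q_0(y_0)\}\le pf(y_1-y_0)\le\overline p\,(y_1-y_0)$.
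\end{proof}

\subsection*{A.3 Proof of Theorem \ref{thm:valid}}

Every score in $\mathcal B_\Gamma$ is valid under $\mathcal M_\Gamma$, and every score in $\mathcal A_\Gamma$ is valid under $\mathcal M_\Gamma^+$. Summing \eqref{eq:valid} over the strata gives $\sum_i\E\Psi(O_i)\le0$ under $H_0$. Condition \ref{con:moment} gives $\overline PY_z^4\le M$, so Lemma \ref{lem:test}(i) applies.\qed

\subsection*{A.4 Proof of Theorem \ref{thm:opt}}

\paragraph{Step 1: The two tests.} An explanation at $\Gamma$ is also an explanation at any larger value. Part (b) and the first claim of (a) thus follow from Lemmas \ref{lem:test} and \ref{lem:dual}.

\paragraph{Step 2: Other tests.} Let $\Gamma>\Gopt(P)$ and let $\mu$ be a joint explanation. Draw the strata independently from $(\mu+\sigma\mu)/2$, with the coordinates $1_a,0_a$ forming pair $1$. Let $\pi_i$ be the value of $d\mu/d(\mu+\sigma\mu)$ at stratum $i$. It lies in $[\underline p,\overline p]$.

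Assign the doses according to $\mathcal M_\Gamma$. Keeping the sites contributes $\mu/2$ to the law of $U_i$, and reversing them contributes $\sigma(\sigma\mu)/2=\mu/2$. The coins within the pairs preserve $\mu$. The data are therefore independent draws from $P$.

By \eqref{eq:moment} and the central limit theorem, the population satisfies $H_0$ with probability at least $1/2-o(1)$. For large $M$, it satisfies the bound in Condition \ref{con:moment} with probability tending to one. An asymptotically valid test rejects with probability at most $\alpha+o(1)$ uniformly over such populations, since otherwise one could select a sequence that violates validity. Its power under $P$ is thus at most $(1+\alpha)/2+o(1)$.

\paragraph{Step 3: The fourth power.} A joint explanation yields a marginal one, so $\Gadd\le\Gopt$. Conversely, let $P$ be a product and let $(\nu_a,\nu_b)$ be a marginal explanation at $\Gamma$. Then $\nu_a\otimes\nu_a\otimes\nu_b\otimes\nu_b$ is a joint explanation at $\Gamma^4$.

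\paragraph{Step 4: Sharpness.} Let $0<\theta<1/2$ and $\Gamma_\theta=(1-\theta)/\theta$. Let $P=o(\nu^{\otimes4})$, where $\nu$ is the following law.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
Pattern&ACO&ACO&SW-N&SW-A&NT-AT&AT-NT\\
$(y_0,y_1)$&$(1,4)$&$(2,5)$&$(1,4)$&$(2,5)$&$(1,6)$&$(3,5)$\\
Mass&$\theta/2$&$\theta/2$&$1/2-\theta$&$1/2-\theta$&$\theta/2$&$\theta/2$\\
\bottomrule
\end{tabular}
\end{center}
To form $\nu_b$, turn the switchers into always-compliers. To form $\nu_a$, move the SW-N mass to the NT-AT profile and the SW-A mass to the AT-NT profile. This is a marginal explanation at $\Gamma_\theta$, so $\Gadd\le\Gamma_\theta$.

Now let $\mu$ be a joint explanation at some $\Gamma$. Its four marginals are mutually absolutely continuous. Hence, almost surely, a profile at any coordinate gives at every dose $z$ an observation in the support of $P_z$. All treated outcomes exceed all untreated ones, so a switcher would have $\tau\ge1$. It follows that $\mu$ has no switchers.

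Let $A$ be the event that both profiles at site $a$ are unresponsive, the profile at $1_b$ is an ACO with $y_1=4$, and the profile at $0_b$ is an ACO with $y_0=2$. Consider the observation
\[
(o_{1_a},o_{0_a},o_{1_b},o_{0_b})=\big((0,1),(1,5),(1,4),(0,2)\big),
\]
which has probability $(1-\theta)^4/16$. The first two participants do not comply at site $a$, so they are unresponsive. The last two comply at site $b$, because $P_{0_b}$ excludes $(1,4)$ and $P_{1_b}$ excludes $(0,2)$. Thus $\mu(A)\ge(1-\theta)^4/16$.

On $\sigma A$ we observe $(1,4)$ at $1_a$ and $(0,2)$ at $0_a$. Both observations at site $b$ lie in $\{(1,6),(0,3)\}$, the common support of $P_{1_b}$ and $P_{0_b}$. Thus $\mu(\sigma A)\le(\theta/2)^2\theta^2$.

Since $\mu(A)\le\Gamma\mu(\sigma A)$, we obtain $\Gopt\ge\Gamma_\theta^4/4$. Letting $\theta\to0$ rules out every exponent below four.\qed

\subsection*{A.5 Proof of Theorem \ref{thm:weak}}

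\paragraph{Step 1: Part (a).} As $\Gamma$ grows, $f$ decreases and the intervals $[\underline w_d,\overline w_d]$ widen. So $H$ is nonincreasing. It is lower semicontinuous, as a supremum of continuous functions, and $H(1)=\bar\tau>0$. Hence $\GC>1$.

Let $\Gamma<\GC$, and choose $(c,t)$ for which the sum in \eqref{eq:H} is positive. Put
\[
q_d=q_d^{c,t}-\chi_d\,(q_d^{c,t})^+,\qquad\chi_d=\one\{\Gamma a_d>1\}.
\]
Checking the two signs of $q_d^{c,t}$ gives $q_d-a_dh(q_d)=\min(\underline w_dq_d^{c,t},\overline w_dq_d^{c,t})$. Therefore
\[
\beta=\sum_d\int\{q_d-a_dh(q_d)\}\,dK^d>0 .
\]
By dominated convergence, $\beta$ stays positive when each $\chi_d$ is replaced by a suitable compactly supported Lipschitz function with values in $[0,1]$. Then $q_d$ is Lipschitz and $q_d\le q_d^{c,t}$, so Proposition \ref{prop:score} applies. The score \eqref{eq:explicit} has mean $\iota\beta$ under $P_\iota$. Lemma \ref{lem:dual}(ii) and Lemma \ref{lem:test}(ii) now give (a).

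\paragraph{Step 2: A dual form of $H$.} Let $\Gamma>1$. Consider nonnegative functions $x_d,x_d'$ with $\underline w_d\le x_d+x_d'\le\overline w_d$ for $d=0,1$. They form a weakly compact convex subset of $L^2(K^0)^2\times L^2(K^1)^2$. The sum in \eqref{eq:H} is the minimum over this set of
\begin{multline*}
\int\{(x_1+\Gamma x_1')(y-c)+t(x_1+x_1')\}\,dK^1\\
+\int\{(x_0+\Gamma x_0')(c-y)-t(x_0+x_0')\}\,dK^0 .
\end{multline*}
This expression is linear and weakly continuous in the functions, and affine in $(c,t)$. By the minimax theorem of Sion (1958), the supremum and the minimum may be interchanged.

The value $H(\Gamma)$ is finite, so the coefficients of $c$ and $t$ vanish at a minimizer. Since $\Gamma>1$, this means that $x_0K^0$ and $x_1K^1$ have equal mass, and so do $x_0'K^0$ and $x_1'K^1$. Let $S$ and $S'$ be their respective product couplings, as measures in $(y_0,y_1)$. Then
\begin{equation}\label{eq:primal}
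H(\Gamma)=\int(y_1-y_0)\,d(S+\Gamma S').
\end{equation}

\paragraph{Step 3: Responsive profiles at the two sites.} Let $H(\Gamma)<0$, which implies $\Gamma>1$. Put $S_b=S+S'$ and $S_a=S/\Gamma+\Gamma S'$. These will describe the switchers.

The measures $C_a^d=a_dK^d$ and $C_b^d=(1-x_d-x_d')K^d$ are within a factor $\Gamma$ of each other, and their masses do not depend on $d$. Choose measures $Q$ and $Q'$ in $(y_0,y_1)$ with marginals
\[
\frac{\Gamma C_b^d-C_a^d}{\Gamma^2-1}\quad\text{and}\quad\frac{\Gamma C_a^d-C_b^d}{\Gamma^2-1},\qquad d=0,1,
\]
respectively. Then $C_a=Q+\Gamma Q'$ has marginals $C_a^d$, and $C_b=\Gamma Q+Q'$ has marginals $C_b^d$.

Let $K_g$ place $C_g$ on the pattern ACO and $S_g$ on the pattern SW-N. By construction and \eqref{eq:primal},
\begin{equation}\label{eq:Kg}
K_a/\Gamma\le K_b\le\Gamma K_a,\qquad\int\tau\,d(K_a+K_b)=(1+1/\Gamma)H(\Gamma).
\end{equation}

The signed measure $\Delta_b=K_b-K$ has image zero under $o_{1_b}$ and $o_{0_b}$. At site $a$, the change in the switchers must be offset by unresponsive profiles. Let $W$ place $K^0_{\text{SW-N}}-S_a^0$ on ANT and $K^1_{\text{SW-A}}$ on AAT. Then $\Delta_a=K_a+W-K$ has image zero under $o_{1_a}$ and $o_{0_a}$. Both $K^0_{\text{SW-N}}$ and $S_a^0$ are at most $\Gamma K^0$. Condition \ref{con:overlap} therefore gives $dW=e\,dN$ with $|e|\le B\Gamma$.

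\paragraph{Step 4: A joint explanation.} A product of laws for the two sites would cost a factor $\Gamma^4$. We avoid this by altering only the strata with at most one responsive participant. For a signed measure $\Delta$, let $\Delta^{[z]}$ be the product with $\Delta$ at coordinate $z$ and $N$ at the other three. Define
\[
\mu=\nu_\iota^{\otimes4}+\iota(1-\iota)^3\sum_z\Delta_{g(z)}^{[z]} .
\]
Each added term has image zero under $o$, so $o\mu=P_\iota$. The measure $\mu$ is invariant under swaps within sites. We check that $0\le\mu\le\Gamma\sigma\mu$ on three $\sigma$-invariant sets.
\begin{itemize}
\item With two or more responsive profiles, $\mu$ equals $\nu_\iota^{\otimes4}$, which is $\sigma$-invariant.
\item With exactly one, $\mu$ equals $\iota(1-\iota)^3\sum_zK_{g(z)}^{[z]}$, and \eqref{eq:Kg} applies.
\item With none, $\mu$ has density $1+\iota\{e(u_{1_a})+e(u_{0_a})\}/(1-\iota)$ relative to $(1-\iota)^4N^{\otimes4}$. By the first inequality in \eqref{eq:small}, this density lies in $[2\underline p,2\overline p]$.
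\end{itemize}
Finally, \eqref{eq:Kg} gives
\[
\int\sum_z\tau(u_z)\,d\mu=4\iota\bar\tau+\iota(1-\iota)^3\{2(1+1/\Gamma)H(\Gamma)-4\bar\tau\}.
\]
This is nonpositive by the second inequality in \eqref{eq:small}. Hence $\Gopt(P_\iota)\le\Gamma$.

\paragraph{Step 5: The limit.} If $H(\Gamma)<0$, then \eqref{eq:small} holds for all small $\iota$. It remains to show that $H(\Gamma)<0$ for every $\Gamma>\GC$ when the densities are positive.

Call a measure $s$ in $(y_0,y_1)$ feasible at $\Gamma$ if its marginals have densities in $[\underline w_d,\overline w_d]$ relative to $K^d$. Write $f_\Gamma$ for $f$. Since $q_1^{c,t}(y_1)+q_0^{c,t}(y_0)\le f_\Gamma(y_1-y_0)$, every feasible $s$ satisfies
\begin{equation}\label{eq:weakdual}
H(\Gamma)\le\int f_\Gamma(y_1-y_0)\,ds .
\end{equation}
Take $\Gamma'\in(\GC,\Gamma)$, and let $s=S+S'$ come from Step 2 at $\Gamma'$. It is feasible at $\Gamma$, and \eqref{eq:primal} gives $\int f_{\Gamma'}(y_1-y_0)\,ds\le H(\Gamma')\le0$.

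If $s\ne0$, then $s$ is absolutely continuous in the plane and must give positive mass to $\{y_1<y_0\}$. There $f_\Gamma<f_{\Gamma'}$, so \eqref{eq:weakdual} gives $H(\Gamma)<0$.

If $s=0$, then $\underline w_d=0$ almost everywhere. The restriction of $(1-1/\Gamma)K^0\otimes K^1$ to $\{y_1<y_0\}$ is then nonzero and feasible, and again $H(\Gamma)<0$. This proves (b).

\paragraph{Step 6: Part (c).} We have $\E\hat\tau=\iota\bar\tau$, so $\GDD=1+\iota\bar\tau/\E\hat\tau^-$. With probability $(1-\iota)^4N(\mathrm{ANT})^4$, all four profiles are ANT. Given this event, $\hat\tau$ has a symmetric, nondegenerate law that does not depend on $\iota$. So $\E\hat\tau^-$ is bounded away from zero as $\iota\to0$.\qed

\subsection*{A.6 Proof of Corollary \ref{cor:closed}}

Here $a_0=a_1=a=\iota_a/\iota_b$, so the bounds $\underline w$ and $\overline w$ are constants. Let $Q_d$ be the quantile function of $K^d$. Couple the outcomes by $y_1=Q_1(v)$ and $y_0=Q_0(1-v)$, with $v$ uniform on $(0,1)$, and put $m_\pm=\E(y_1-y_0)^\pm$.

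One outcome is nondecreasing in $v$ and the other is nonincreasing. The closed intervals between them therefore intersect pairwise, and so share a point $c$. For this $c$,
\[
(y_1-c)^\pm+(c-y_0)^\pm=(y_1-y_0)^\pm .
\]
Together with the triangle inequality, this gives $V=m_++m_-$. Also $\delta=m_+-m_-$.

Using this $c$ and $t=0$ in \eqref{eq:H} gives $H(\Gamma)\ge\underline w\,m_+-\Gamma\overline w\,m_-$. For the reverse inequality, weight the coupling by $\underline w$ on $\{y_1>y_0\}$ and by $\overline w$ elsewhere, and apply \eqref{eq:weakdual}. Hence
\[
H(\Gamma)=(1-\Gamma a)^+m_+-(\Gamma-a)m_-,\qquad \GC=\frac{m_++am_-}{m_-+am_+},
\]
which is the first formula. The second follows from $\E\hat\tau=(\iota_b-\iota_a)\delta$.\qed

\end{document}
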